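# The Optimal Confidence Level for Anytime Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore's regret bound for the anytime Optimally Confident UCB algorithm has a factor $\log n$ inside its logarithm, and his lower bound has a factor $1/\log n$. I show that, with the optimal leading constant, the right factor is $(\log n)^{1/2+o(1)}$ for anytime strategies and $(\log n)^{-1/2+o(1)}$ when the horizon is known. This follows from matching lower and upper bounds on the $\log\log n$ term of the Gaussian regret. The bounds allow the number of arms and the inverse gaps to grow polynomially with $n$, and they agree for all but a vanishing fraction of problems and horizons.

## 1 Introduction

This article determines how far the regret bound for OCUCB-$n$ (Lattimore, 2016) can be sharpened. There are $K$ arms, and $I_t$ is the arm played in round $t$. The rewards of arm $i$ are i.i.d. with mean $\mu_i$ and 1-subgaussian noise, independently across arms. All lower bounds use standard Gaussian noise.

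Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(t)$ count the pulls of arm $i$ up to round $t$. Write $\hat\mu_i(t)$ for its empirical mean after round $t$ and $\hat\mu_{i,s}$ for the mean of its first $s$ rewards. The regret is $R^\pi_\mu(n)=\sum_i\Delta_i\mathbb E_\mu[T_i(n)]$. Unless stated otherwise, sums over $i$ run over suboptimal arms and sums over $j$ run over all arms. Let $m$ be the number of optimal arms and, with $x/0=\infty$,
$$W=\sum_i\frac1{\Delta_i},\qquad k_i(g)=\sum_j\min\Big\{g,\frac{\Delta_i}{\Delta_j}\Big\},\qquad k_i=k_i(1).$$
So $k_i$ is Lattimore's effective number of arms $k_{i,1/2}$. He proves an upper bound for OCUCB-$n$ and a lower bound, valid at $\mu$ or at a neighbouring problem, of the respective forms
$$C_\eta\sum_i\Big(\Delta_i+\frac1{\Delta_i}\log\max\Big\{\frac{n\Delta_i^2\log n}{k_i},\log n\Big\}\Big)\qquad\text{and}\qquad\frac14\sum_i\frac1{\Delta_i}\log\frac{n\Delta_i^2}{k_i\log n},$$
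and he asks for more precise lower bounds.

The leading constant of an upper bound cannot be less than 2 (Lai and Robbins, 1985), so the question is what must stand inside the logarithm when it equals 2. Let $\log_+x=\max\{0,\log x\}$. Say that $\pi$ has *slack $A$ at horizon $N$* if, on every $K$-armed Gaussian problem with gaps at most 2,
$$R^\pi_\mu(N)\le\sum_i\frac2{\Delta_i}\Big(\log_+\frac{N\Delta_i^2}{k_i}+A\Big).\tag{1}$$
A bound of Lattimore's form, with constant 2 and any power of $\log n$ in place of $\log n$, gives slack $O(\log\log N)$. The answer is expressed through
$$F_a(\mu,n)=\sum_i\frac2{\Delta_i}\log\frac{n\Delta_i^2\log^a(n)}{k_i+m\log n}.$$

Call $\mu$ *$\theta$-regular at $n$* if all suboptimal arms satisfy $\Delta_i\le1$ and $k_i/\Delta_i^2\le n^\theta$. A *box* is a set of mean vectors $\prod_j[-2\delta_j,-\delta_j]$, where $\delta\in[0,1/2]^K$ has both zero and nonzero entries. A box thus fixes each gap up to a factor of two.

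**Theorem 1.** *For $\theta\in(0,1)$ and $c\ge1$ there are constants $N_0$ and $C_0$, depending on nothing else, with the following property. Let $N\ge N_0$ and let $\pi$ have slack $c\log\log N$ at horizon $N$. Let $\mu$ be uniform on a box whose members are $\theta$-regular at $N$. Then*
$$\mathbb E\left[\frac{\big(F_a(\mu,n)-R^\pi_\mu(n)\big)_+}{W}\right]\le8\log\log\log N+C_0$$
*in each of the following cases:*

*(a) $a=1/2$, and $n$ is uniform on the powers of two in $[N^{(1+\theta)/2},N]$, independently of $\mu$.*

*(b) $a=-1/2$ and $n=N$.*

Both bounds are attained by one algorithm with two settings. The *anytime* version takes $a=1/2$ and $\bar t=t$. The *fixed-horizon* version takes $a=-1/2$ and $\bar t=n$. Let
$$f(t)=40\log\log(t+15),\qquad\psi(g)=\frac{e^g}{g^a\log^2g}.$$
The algorithm first plays each arm once. In round $t>K$, for a level $x\in\mathbb R$, put $d_j=(x-\hat\mu_j(t-1))_+$ and $g_j=T_j(t-1)d_j^2/2$. An arm $i$ *rejects* $x$ if
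$$g_i>f(\bar t)\qquad\text{and}\qquad\psi(g_i)\sum_j\min\Big\{g_i,\frac{d_i}{d_j}\Big\}>\bar t\,d_i^2.\tag{2}$$
The index $\gamma_i(t)$ is the largest level that arm $i$ does not reject, and $I_t$ is an arm with the largest index.

**Theorem 2.** *There is a universal constant $C$ such that, for all $K$, $\mu$ and $n$, both versions satisfy*
$$R_\mu(n)\le\sum_i\Big(\Delta_i+\frac{2G_i+C}{\Delta_i}\Big),$$
*where*
$$L_i=\max\Big\{f(n),\log\frac{n\Delta_i^2}{k_i}\Big\},\qquad G_i=\max\Big\{f(n),\log\frac{n\Delta_i^2L_i^a\log^2L_i}{k_i(L_i)}\Big\}.$$
*In particular they have slack $O(\log\log n)$ at horizon $n$. If $\mu$ is $\theta$-regular at $n$ and $n$ is large in terms of $\theta\in(0,1)$, then*
$$R_\mu(n)\le F_a(\mu,n)+W(4\log\log\log n+C_\theta).$$

Among strategies with slack $O(\log\log n)$, the optimal regret is therefore $F_{1/2}$ without the horizon and $F_{-1/2}$ with it. By Markov's inequality this holds up to $o(W\log\log n)$ outside a vanishing fraction of each box and of the horizons. The price of not knowing the horizon is $2W\log\log n$. The next consequence involves no slack assumption and no averaging.

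**Corollary 3.** *Consider the guarantee that, for some constant $C$ and all $K$, $\mu$ and $n$,*
$$R_\mu(n)\le\sum_i\Big(C\Delta_i+\frac{2\max\{f(n),\,L_i+b\log L_i\}+C}{\Delta_i}\Big).\tag{3}$$
*Anytime strategies can achieve it if $b>1/2$ and cannot if $b<1/2$. Strategies that know the horizon can achieve it if $b>-1/2$ and cannot if $b<-1/2$.*

The closest earlier work is Ada-UCB (Lattimore, 2018). It is asymptotically and minimax optimal and comes with a nearly matching finite-time lower bound. As for OCUCB (Lattimore, 2015), its finite-time guarantee holds up to a constant factor, which hides the term studied here. Garivier et al. (2016) give a two-armed finite-time bound whose constant approaches 2. For a fixed problem with bounded rewards, the second-order term is known to have order $-\log\log n$ (Honda and Takemura, 2015; Garivier et al., 2019, 2022). Salomon and Audibert (2011) separate anytime from fixed-horizon strategies through the tails of the regret.

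I know of no earlier result that identifies the second-order term uniformly in $K$. The fixed-problem results also suggest the wrong sign: with many arms, an anytime strategy must pay a *positive* multiple of $\log\log n$ on top of $\log(n\Delta_i^2/k_i)$.

**Intuition for the bounds.** Pulling arm $i$ about $2\Delta_i^{-2}\log(1/p)$ times leaves probability $p$ of overlooking it in the alternative problem where its mean is $\mu^*+\varepsilon$, with $\varepsilon=\Delta_i/\log n$. This mistake costs $n\varepsilon$. The inverse gaps of the alternative sum to $V\approx k_i(\log n)/\Delta_i$, so its permitted regret is of order $V\log n$. But exploration uses nearly all of this allowance, leaving only about $V$ for mistakes.

That remainder must be shared among the $\sqrt{\log n}$ distinguishable values of $\Delta_i$. An anytime strategy must also share it among $\log n$ doubling periods. Solving $pn\varepsilon=V/\log^{3/2}n$ gives
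$$p=\frac{k_i(\log n)}{n\Delta_i^2\sqrt{\log n}}.$$
After summing over arms, $k_i(\log n)$ can be replaced by $k_i+m\log n$. The rule (2) is a plug-in version of this confidence level.

## 2 Concentration

Throughout, $C$ denotes a universal constant and $C_\theta$ a constant depending only on $\theta$. Both may change from line to line. In this section $X_1,X_2,\ldots$ are i.i.d. and 1-subgaussian, $S_s=X_1+\dots+X_s$ and $\hat\mu_s=S_s/s$. Ville's inequality gives, for all real $\lambda$ and $v$,
$$\mathbb P\{\exists s:\lambda S_s-\lambda^2s/2\ge v\}\le e^{-v}.\tag{4}$$

**Lemma 4.** *For integers $r\ge1$ let $Z_r=\max_{s\le\exp(2^{r+1})}|S_s|/\sqrt{80sr\log2}$, and let $Z=\sup_rZ_r$. Then $\mathbb P\{Z_r\ge1/2\}\le2^{3-4r}$, $\mathbb P\{Z\ge1\}\le1/2$ and $\mathbb E[Z]\le2$.*

The next lemma has no $\sqrt G$ term, which is essential at this precision.

**Lemma 5.** *Let $\Delta>0$ and $G\ge0$. The expected number of $s\ge1$ with $s(\Delta-\hat\mu_s)^2/2\le G$ is at most $(2G+12)/\Delta^2$.*

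The last lemma plays the role of Lemma 5 of Lattimore (2016). It is where the two values of $a$ arise: the anytime version needs a first moment, while the fixed-horizon version needs only a tail bound.

**Lemma 6.** *Let $y>0$, $d_s=(-\hat\mu_s-y)_+$ and $g_s=sd_s^2/2$. With $\sup\emptyset=0$, define*
$$\alpha=\sup\big\{\psi(g_s)(d_s+yg_s)/d_s^2\ :\ g_s\ge32\big\}.$$
*(a) If $a=1/2$, then $\mathbb E[\alpha]\le C/y$.*

*(b) If $a=-1/2$, then $\mathbb P\{\alpha>x\}\le C/(xy)$ for all $x>0$.*

These lemmas are proved in Appendices B–D.

## 3 Proof of Theorem 1

Let $\ell=\log N$, with $N$ large in terms of $\theta$. The first three steps allow any slack $A\in[\log\ell,\ell^2]$. They also allow any set $\mathcal N$ of $h\ge1$ integers in $[N^{(1+\theta)/2},N]$ in which each is at least twice its predecessor. Note that $h\le\ell$.

### Step 1: Exploration that cannot be avoided

For any mean vector, any suboptimal arm $i$ and $0<\varepsilon\le\Delta_i$,
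$$\sum_j\frac1{\Delta_j+\varepsilon}\le\frac1\varepsilon\sum_j\min\Big\{1,\frac\varepsilon{\Delta_j}\Big\}\le\frac{k_i}\varepsilon.\tag{5}$$
Following Garivier et al. (2019), I use alternatives in which the new best arm wins by a logarithmically small margin.

**Lemma 7.** *Let arm $i$ have gap $\Delta>0$ under $\nu$, and let $\nu'$ be obtained by raising its mean by at most $(1+1/\ell)\Delta$. Let $\sigma\le N$ be a stopping time and $E$ an event determined by time $\sigma$ with $\mathbb P_\nu(E)\ge1-4/\ell$. Then for every $\Lambda\le\ell$,*
$$\tfrac12\Delta^2\,\mathbb E_\nu[T_i(\sigma)]\ge\Lambda-\log_+\big(e^\Lambda\mathbb P_{\nu'}(E)\big)-7.$$

*Proof.* The standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that $\frac12(\nu_i'-\nu_i)^2\mathbb E_\nu[T_i(\sigma)]$ is at least the binary relative entropy between $\mathbb P_\nu(E)$ and $\mathbb P_{\nu'}(E)$. That entropy is at least $\mathbb P_\nu(E)\log(1/\mathbb P_{\nu'}(E))-\log2$.

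Let $x=\min\{\Lambda,\log(1/\mathbb P_{\nu'}(E))\}$, so that the claimed bound is $x-7$. We may assume $x>0$. Then
$$\tfrac12\Delta^2\,\mathbb E_\nu[T_i(\sigma)]\ge(1-6/\ell)x-\log2\ge x-7.\qquad\square$$

**Lemma 8.** *Let $\nu$ have gaps at most $3/2$, and compute $\Delta_i$ and $k_i$ from $\nu$. If $i$ is suboptimal and $M_i=\lceil\ell^2/\Delta_i^2\rceil\le N/2$, then*
$$\mathbb E_\nu[\min\{T_i(N),M_i\}]\ge\frac2{\Delta_i^2}\Big(\log\frac{N\Delta_i^2}{k_i}-4\log\ell-10\Big).$$

*Proof.* Let $\varepsilon=\Delta_i/\ell$ and obtain $\nu'$ by raising arm $i$ by $\Delta_i+\varepsilon$. The gaps of $\nu'$ are at most 2, so (1) and (5) give $R^\pi_{\nu'}(N)\le4\ell^2k_i/\varepsilon$. On $E=\{T_i(N)<M_i\}$ the other arms are played at least $N/2$ times. Hence
$$\mathbb P_{\nu'}(E)\le\frac{2R^\pi_{\nu'}(N)}{N\varepsilon}\le e^{-\Lambda},\qquad\text{where }\Lambda=\log\frac{N\Delta_i^2}{8\ell^4k_i}\le\ell.$$
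If the expectation in the lemma is at least $2\ell/\Delta_i^2$, there is nothing to prove. Otherwise Markov's inequality gives $\mathbb P_\nu(E)\ge1-2/\ell$. Apply Lemma 7 with $\sigma$ the earlier of $N$ and the time of the $M_i$th pull of arm $i$. $\square$

### Step 2: The regret left for mistakes

Subtracting Lemma 8 from (1) cancels the leading term. What remains has to cover the mistakes at all horizons in $\mathcal N$ together.

**Lemma 9.** *Let $\nu$ have a unique optimal arm $i$, gaps at most $3/2$ and smallest positive gap $\varepsilon$. Let $V$ be the sum of its inverse positive gaps, and assume $V/\varepsilon\le4\ell^2N^\theta$. Then*
$$\sum_{n\in\mathcal N}n\,\mathbb P_\nu\{T_i(n)\le n/2\}\le CAV/\varepsilon.$$

*Proof.* Compute $\Delta_j$, $k_j$ and $M_j$ from $\nu$. For every $n\in\mathcal N$,
$$\sum_{j\ne i}M_j\le2\ell^2V/\varepsilon\le8\ell^4N^\theta\le n/4.$$
For $j\ne i$ we also have $k_j/\Delta_j^2\le\Delta_j^{-2}+V/\Delta_j\le2V/\varepsilon\le N$. So Lemma 8 applies to each $j\neq i$, and $\log_+$ equals $\log$ in (1). With $X=\sum_{j\ne i}(T_j(N)-M_j)_+$,
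$$\varepsilon\,\mathbb E_\nu[X]\le R^\pi_\nu(N)-\sum_{j\ne i}\Delta_j\mathbb E_\nu[\min\{T_j(N),M_j\}]\le2V(A+4\log\ell+10)\le CAV.$$
If $T_i(n)\le n/2$, then $X\ge n/2-n/4=n/4$. The $n\in\mathcal N$ for which this happens sum to at most twice the largest of them, and hence to at most $8X$. Take expectations. $\square$

### Step 3: Sharing among gaps and horizons

The counting of distinguishable gaps in this step follows the idea behind Rissanen's (1984) coding lower bound. The corresponding cost in sequential testing is due to Pollak (1978).

**Lemma 10.** *Let $\mu$ be as in Theorem 1 and let $n$ be uniform on $\mathcal N$, independently of $\mu$. For a suboptimal arm $i$ let*
$$\Lambda_i=\log\frac{n\Delta_i^2h}{\sqrt\ell\,k_i(\ell)},\qquad U_i=\Big(\Lambda_i-\tfrac12\Delta_i^2\,\mathbb E_\mu[T_i(n)]\Big)_+.$$
*Then $\mathbb E[U_i]\le\log A+\frac12\log\log\ell+C_\theta$.*

*Proof.* Condition on the other means and write $\delta=\delta_i$. Then $\Delta=\Delta_i$ is uniform on $[\delta,2\delta]$ and $\mu^*=0$. Let $\varepsilon=\delta/\ell$, and let $\nu$ be $\mu$ with the $i$th mean replaced by $\varepsilon$. This alternative does not depend on $\Delta$.

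The smallest positive gap of $\nu$ is $\varepsilon$, and its inverse gaps sum to $V=\sum_{j\ne i}(\Delta_j+\varepsilon)^{-1}$. By (5), $V/\varepsilon\le k_i/\varepsilon^2\le4\ell^2N^\theta$, so Lemma 9 applies. Since $1/\varepsilon\le2\ell/\Delta$, we also have $V\le2k_i(\ell)/\Delta$. Therefore
$$e^{\Lambda_i}\le4nh\sqrt\ell\,\varepsilon/V.\tag{6}$$
Moreover $\Lambda_i\le\ell$, because $h\le\ell\le k_i(\ell)$.

Let $s=\lceil(1-\theta)\ell/(36\delta^2)\rceil$, which is at most $n/2$, and let $w=\sqrt{2\log(\ell)/s}$. The event
$$E_{\Delta,n}=\big\{s\le T_i(n)\le n/2\ \text{ and }\ |\hat\mu_{i,s}+\Delta|\le w\big\}$$
is determined by time $n$. I claim that $\mathbb P_\mu(E_{\Delta,n})\ge1-4/\ell$ whenever $U_i>0$. There are three ways for the event to fail.

First, $\mathbb P_\mu\{|\hat\mu_{i,s}+\Delta|>w\}\le2/\ell$.

Second, $U_i>0$ implies $\mathbb E_\mu[T_i(n)]\le2\ell N^\theta$, so $\mathbb P_\mu\{T_i(n)>n/2\}\le1/\ell$.

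Third, $\{T_i(n)<s\}$ depends on the rewards of arm $i$ only through the first $s-1$. Their likelihood ratio has second moment $\exp((s-1)(\Delta+\varepsilon)^2)\le N^{(1-\theta)/4}$ under $\nu$. Cauchy–Schwarz and Lemma 9 give
$$\mathbb P_\mu\{T_i(n)<s\}^2\le N^{(1-\theta)/4}\cdot\frac{CAV}{\varepsilon n}\le C\ell^4N^{-(1-\theta)/4}\le\ell^{-2}.$$
This proves the claim. By Lemma 7, for all $\Delta$ and $n$,
$$U_i\le7+\log\big(1+e^{\Lambda_i}\mathbb P_\nu(E_{\Delta,n})\big).\tag{7}$$

A fixed outcome belongs to $E_{\Delta,n}$ for a set of $\Delta$ of length at most $2w$. Averaging over $\Delta$ and $n$, and using (6) and Lemma 9,
$$\mathbb E\big[e^{\Lambda_i}\mathbb P_\nu(E_{\Delta,n})\big]\le\frac{4\sqrt\ell\,\varepsilon}V\cdot\frac{2w}\delta\sum_{n\in\mathcal N}n\,\mathbb P_\nu\{T_i(n)\le n/2\}\le C_\theta A\sqrt{\log\ell}.$$
Jensen's inequality applied to (7) finishes the proof. $\square$

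### Step 4: Summing over arms

For a single arm, $k_i(\ell)$ can be much larger than $k_i+m\ell$. The next lemma, proved in Appendix E, shows that this hardly affects the total.

**Lemma 11.** $\displaystyle\sum_i\frac1{\Delta_i}\log\frac{k_i(\ell)}{k_i+m\ell}\le W(\log\log\ell+C)$.

Take $A=c\log\ell$. In case (a) let $\mathcal N$ be the stated powers of two, so that $h\ge\ell/C_\theta$. In case (b) let $\mathcal N=\{N\}$. In both cases $\log^a(n)\le C_\theta h/\sqrt\ell$ and $\log n\ge\ell/2$. By Lemma 11,
$$\frac{(F_a(\mu,n)-R^\pi_\mu(n))_+}W\le2\log\log\ell+C_\theta+\sum_i\frac{2U_i}{W\Delta_i}.$$
On the box, $1/(W\Delta_i)\le2p_i$, where the weights $p_i\propto1/\delta_i$ are deterministic and sum to one. By Lemma 10 the last sum has expectation at most $6\log\log\ell+4\log c+C_\theta$. This proves Theorem 1. $\square$

## 4 Proof of Theorem 2

### Step 1: Preliminaries

Assume that arm 1 is optimal. Note that $f\ge40$. For either value of $a$, differentiation and evaluation at $v=20$ show that
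$$v\mapsto e^{-v/2}\psi(v)/v\quad\text{is increasing and at least 2 on }[20,\infty).\tag{8}$$

The levels rejected by an arm form an open set. It contains all large levels and excludes the arm's empirical mean, so the indices are well defined. Let $\Gamma_t=\max_j\gamma_j(t)$. Every arm rejects every level above $\Gamma_t$. At the level $\Gamma_t$ itself, arm $I_t$ does not reject, and by continuity $g_j\ge f(\bar t)$ for all $j$.

Say that round $t$ lies in *epoch* $r\ge1$ if $2^r<\log(\bar t+15)\le2^{r+1}$. In that case $t\le\exp(2^{r+1})$ and $f(\bar t)\ge40r\log2$. Let $Z_{j,r}$ and $Z_j$ be the variables of Lemma 4 for the noise of arm $j$. At any level in a round of epoch $r$,
$$g_j\ge f(\bar t)\quad\Longrightarrow\quad|\hat\mu_j(t-1)-\mu_j|\le Z_{j,r}d_j.\tag{9}$$

Call a round $t>K$ *pessimistic* if $\Delta_{I_t}>0$ and $\Gamma_t<\mu^*-\Delta_{I_t}/2$.

### Step 2: Pessimistic rounds

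These rounds cost at most $CW$ in expectation. As in Lattimore (2016), independence between arms prevents a loss from summing over scales.

Let $\mathcal Y$ be the set of $y\in\{2^q:q\in\mathbb Z\}$ for which some gap lies in $[2y,4y)$. Let $P_y$ count the rounds up to $n$ in which all arms reject $\mu^*-y$. A pessimistic round with $\Delta_{I_t}\in[2y,4y)$ is one of these. So pessimistic rounds cost at most $\sum_{y\in\mathcal Y}4yP_y$.

Fix $y\in\mathcal Y$ and let $J_y=\{j:\Delta_j\le y\}$. Suppose that all arms reject $\mu^*-y$ in round $t$. Then (9) has two consequences:

- If $j\in J_y$, then $\mu_j-\hat\mu_j(t-1)\ge d_j>0$, so $Z_j\ge1$.
- If $\Delta_j>2y$, then $\Delta_j/2\le\Delta_j-y\le(1+Z_j)d_j$.

Bound the minimum below by $d_1/d_j$ when $\Delta_j>2y$, and by $g_1$ otherwise. This gives
$$\sum_j\min\Big\{g_1,\frac{d_1}{d_j}\Big\}\le(d_1+yg_1)V_y,\qquad V_y=\frac{|J_y|}y+\sum_{j\notin J_y}\frac{2(1+Z_j)}{\Delta_j}.$$
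Since arm 1 rejects, $\bar t<\alpha V_y$, where $\alpha$ is the variable of Lemma 6 for the noise of arm 1.

Let $\chi$ indicate that $Z_j\ge1$ for all $j\in J_y\setminus\{1\}$. The anytime version has $P_y\le\chi\alpha V_y$, and the fixed-horizon version has $P_y\le\chi n\mathbf 1\{\alpha V_y>n\}$. The variables $\alpha$, $\chi$ and $V_y$ depend on disjoint sets of arms and so are independent. Also $1/y\le4W$. For either version, Lemmas 4 and 6 give
$$\mathbb E[yP_y]\le C2^{-|J_y|}\,\mathbb E[V_y]\le CW|J_y|2^{-|J_y|}.$$
If $y$ is the $q$th smallest element of $\mathcal Y$, then $|J_y|\ge\max\{1,q-1\}$. Indeed $J_y$ contains arm 1 and a distinct suboptimal arm for each $y'\in\mathcal Y$ with $y'\le y/4$. The sum over $y$ is therefore at most $CW$.

### Step 3: The other rounds

Fix a suboptimal arm $i$ and write $\Delta=\Delta_i$, $L=L_i$ and $\omega_j=\min\{L,\Delta/\Delta_j\}$. Call epoch $r$ *bad* if
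$$Z_{1,r}\ge1/2\qquad\text{or}\qquad\sum_j\omega_j\mathbf 1\{Z_{j,r}\ge1/2\}\ge k_i(L)/2.$$
By Lemma 4 and Markov's inequality this has probability at most $24\cdot2^{-4r}$.

Consider the non-pessimistic rounds $K<t\le n$ with $I_t=i$. Each has a different value of $s=T_i(t-1)$. Evaluate $d_j$ and $g_j$ at the level $\Gamma_t$, and let $\hat k=\sum_j\min\{g_i,d_i/d_j\}\ge1$. Because arm $i$ does not reject this level,
$$g_i\le f(\bar t)\qquad\text{or}\qquad\psi(g_i)\hat k\le\bar t\,d_i^2.\tag{10}$$

*Case 1: $|\hat\mu_{i,s}-\mu_i|>\Delta/4$.* The expected number of such $s$ is at most $\sum_{s\ge1}2e^{-s\Delta^2/32}\le64/\Delta^2$.

*Case 2: Case 1 fails and the epoch $r$ is bad.* Here $d_i\ge\Delta/4$. Since $d_i^2\le2g_i$, (8) and (10) give $g_i\le\max\{f(\bar t),2\log\bar t\}\le C2^r$. Thus $s\le C2^r/\Delta^2$. The expected number of these rounds is at most $\sum_rC2^{-3r}/\Delta^2\le C/\Delta^2$.

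*Case 3: Case 1 fails and the epoch $r$ is not bad.* Let
$$D=\mu^*-\hat\mu_{i,s}\in[3\Delta/4,5\Delta/4],\qquad g=sD^2/2.$$
I claim that $g\le G_i+C$. Applying (9) to arm 1 shows that $z=\Gamma_t-\mu^*>0$. Hence $d_i=D+z$ and $g_i\ge g$.

We may assume $g>G_i$, in which case the second inequality of (10) holds. We also have $g\ge L/2$. Indeed, either $L=f(n)\le G_i$, or $k_i(L)\le Lk_i$ gives $G_i\ge L-\frac32\log L\ge L/2$.

If $Z_{j,r}<1/2$, then (9) gives $d_j\le2(z+\Delta_j)$, and so
$$\min\Big\{g_i,\frac{d_i}{d_j}\Big\}\ge\frac38\min\Big\{L,\frac\Delta{z+\Delta_j}\Big\}\ge\frac38\cdot\frac{\omega_j}{1+Lz/\Delta}.$$
As the epoch is not bad, $\hat k\ge\frac3{16}k_i(L)/(1+Lz/\Delta)$.

The growth of $\psi$ makes up for this dependence on $z$. We have $g_i-g\ge2gz/D\ge\frac45Lz/\Delta$ and $g_i/d_i^2=g/D^2$. So (8) gives
$$\frac{\psi(g_i)}{d_i^2}\ge\frac{\psi(g)}{D^2}e^{(g_i-g)/2}\ge\frac25\cdot\frac{\psi(g)}{D^2}\Big(1+\frac{Lz}\Delta\Big).$$
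Substituting both bounds in (10),
$$\psi(g)\le Cn\Delta^2/k_i(L).\tag{11}$$
The right side is at most $Ce^L$, so $g\le CL$ by (8). Together with $g\ge L/2$, this gives $g^a\log^2g\le CL^a\log^2L$. Now (11) proves the claim.

By Lemma 5, the expected number of rounds in Case 3 is at most $(2G_i+C)/\Delta^2$.

### Step 4: Collecting the terms

The first $K$ rounds cost at most $\sum_i\Delta_i$. Adding Steps 2 and 3 proves the main bound.

For gaps at most 2 and large $n$ we have $L_i\le C\log n$. Hence $G_i\le\log_+(n\Delta_i^2/k_i)+C\log\log n$, which gives the claimed slack.

If $\mu$ is $\theta$-regular and $n$ is large, then $(1-\theta)\log n\le L_i\le\log n$, and the term $f(n)$ in $G_i$ is inactive. Since $k_i(L_i)\ge\max\{k_i,mL_i\}$,
$$G_i\le\log\frac{n\Delta_i^2\log^a(n)}{k_i+m\log n}+2\log\log\log n+C_\theta.$$
With $\sum_i\Delta_i\le W$, this gives the last assertion. $\square$

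## 5 Discussion

For anytime strategies with the optimal leading constant, half of the $\log\log n$ term in the OCUCB-$n$ bound can be removed and the other half cannot. Some consequences and limitations follow.

**The exponent $\rho$.** Lattimore's bound allows $k_{i,\rho}=\sum_j\min\{1,(\Delta_i/\Delta_j)^{2\rho}\}$ for any $\rho\in[1/2,1]$, and he reports no empirical sensitivity to this choice. At the present precision only $\rho=1/2$ gives the right formula.

To see this, let $P=\lfloor\log_2(N)/10\rfloor$. Take one optimal arm and, for each $1\le p\le P$, a group of $2^p$ arms with $\delta_j=2^{p-P-1}$. This box is $\frac12$-regular for large $N$, and the groups contribute comparably to $W$. In group $p$, $k_{i,\rho}$ has order $2^p\sum_{q=0}^{P-p}2^{(1-2\rho)q}$. Replacing $k_i$ by $k_{i,\rho}$ therefore raises $F_a$ by $(2+o(1))W\log\log N$ if $\rho>1/2$. It lowers $F_a$ by order $W\log N$ if $\rho<1/2$.

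**Exceptional problems.** Theorem 1 leaves room for a strategy tuned to a few particular gaps or horizons, but not much. For a fixed $\mu$ and $\mathcal N=\{N\}$, Step 3 goes through with $2w/\delta$ replaced by 1 and $\Lambda_i$ reduced by $\frac12\log\ell$. So slack $O(\log\log N)$ forces regret at least $F_{-1}(\mu,N)-O(W\log\log\log N)$ at every $\theta$-regular $\mu$.

**What remains.** The bounds differ by $O(W\log\log\log n)$, and Corollary 3 does not decide the boundary values of $b$. Like OCUCB-$n$, the new algorithm has a $\log\log$ floor in its confidence level. Theorem 2 therefore does not give minimax optimality, and it does not improve on Ada-UCB when $n\Delta_i^2/k_i$ is very small. The constants have not been tuned for practical use.

## A Proof of Corollary 3

Let $a=1/2$ for anytime strategies and $a=-1/2$ otherwise. Since $k_i(L_i)\ge k_i$,
$$G_i\le\max\{f(n),\,L_i+a\log L_i+2\log\log L_i\}.$$
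So Theorem 2 gives (3) for every $b>a$.

Conversely, suppose that (3) holds with $b<a$. The strategy then has slack $O(\log\log N)$ at horizon $N$. Take $K=\lceil\log N\rceil$ and the box with $\delta=(0,\frac12,\ldots,\frac12)$, which is $\frac12$-regular for large $N$.

For $N^{3/4}\le n\le N$ we have $k_i\ge K/2$ and hence $k_i+m\log n\le3k_i$. Also $L_i=\log(n\Delta_i^2/k_i)$ and $\log L_i=\log\log N+O(1)$. Throughout the box, $F_a(\mu,n)$ therefore exceeds the right side of (3) by at least
$$W\big(2(a-b)\log\log N-O(1)\big).$$
For large $N$ this contradicts the corresponding case of Theorem 1. $\square$

## B Proof of Lemma 4

Optimising $\lambda$ in (4) gives $\mathbb P\{\max_{s\le M}|S_s|\ge x\}\le2e^{-x^2/(2M)}$. The range $s\le\exp(2^{r+1})$ meets at most $2^{r+2}$ blocks $[2^q,2^{q+1})$. A union bound over these gives
$$\mathbb P\{Z_r\ge z\}\le2^{r+3-20z^2r}.$$
Taking $z=1/2$ proves the first claim. For $z\ge3/4$ the exponent is at most $-12z^2r$, so $\mathbb P\{Z>z\}\le2^{1-12z^2}$. The other two claims follow. $\square$

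## C Proof of Lemma 5

Let $Y_s=s\Delta^2/2-\Delta S_s$. Since $Y_s\le s(\Delta-\hat\mu_s)^2/2$, it suffices to count the $s$ with $Y_s\le G$. Let $\tau=\min\{s:Y_s>G\}$.

Lorden's (1970) inequality states that a random walk with i.i.d. steps, positive drift and finite variance has $\mathbb E[Y_\tau-G]\le\mathbb E[(Y_1)_+^2]/\mathbb E[Y_1]$. Here $\mathbb E[Y_1]=\Delta^2/2$ and $\mathbb E[Y_1^2]\le\Delta^4/4+\Delta^2$. Wald's identity then gives $\mathbb E[\tau-1]\le(2G+4)/\Delta^2$.

If $Y_{\tau+u}\le G$, then $Y_{\tau+u}-Y_\tau<0$, which has probability at most $e^{-u\Delta^2/8}$. Summing over $u\ge1$ adds at most $8/\Delta^2$. $\square$

## D Proof of Lemma 6

The proof covers a curved boundary by straight lines. Related estimates appear in Lai (1987) and Garivier (2013).

Let $H\in\{2^p:p\ge5\}$ and $\lambda\in\{(1+H^{-1/2})^q:q\in\mathbb Z\}$, and put $u=yH/\lambda$. The *cell* $(H,\lambda)$ is the finite set of $s$ with
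$$H\le g_s<2H\qquad\text{and}\qquad\lambda\le d_s<(1+H^{-1/2})\lambda.$$
Every $s$ with $g_s\ge32$ belongs to a cell. Let $\xi_{H,\lambda}$ be the largest value of $e^{g_s}$ in the cell, or 0 if the cell is empty.

Within the cell, $(1-\lambda/d_s)^2\le1/H$ and $d_s^2\le2\lambda^2$. Hence
$$-\lambda S_s-\frac{\lambda^2s}2=g_s\Big(1-\Big(1-\frac\lambda{d_s}\Big)^2\Big)+\frac{2\lambda yg_s}{d_s^2}\ge g_s-2+u.$$
By (4), $\mathbb P\{\xi_{H,\lambda}\ge x\}\le e^{2-u}/x$ for all $x>0$. Since $\xi_{H,\lambda}\in\{0\}\cup[e^H,e^{2H}]$, integration gives $\mathbb E[\xi_{H,\lambda}]\le(1+H)e^{2-u}$.

Within the cell we also have $(d_s+yg_s)/d_s^2\le(u+2u^2)/(yH)$. Therefore
$$\alpha\le\sup_{H,\lambda}w_{H,\lambda}\xi_{H,\lambda},\qquad\text{where }w_{H,\lambda}=\frac{2(u+2u^2)}{yH^{1+a}\log^2H}.$$
For fixed $H$, each dyadic interval contains at most $C\sqrt H$ values of $u$. So
$$\sum_\lambda w_{H,\lambda}e^{-u}\le\frac C{yH^{a+1/2}\log^2H}.$$
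Finally, $\sum_H\log^{-2}H$ converges. For $a=1/2$ this gives
$$\mathbb E[\alpha]\le\sum_{H,\lambda}w_{H,\lambda}(1+H)e^{2-u}\le C/y.$$
For $a=-1/2$ it gives
$$\mathbb P\{\alpha>x\}\le\sum_{H,\lambda}w_{H,\lambda}e^{2-u}/x\le C/(xy).\qquad\square$$

## E Proof of Lemma 11

We have $k_i(\ell)\le k_i+m\ell+\sum_{j:0<\Delta_j<\Delta_i}\min\{\ell,\Delta_i/\Delta_j\}$. Exchanging the order of summation,
$$\sum_i\frac1{\Delta_i}\cdot\frac{k_i(\ell)}{k_i+m\ell}\le W+\sum_{j:\Delta_j>0}\frac1{\Delta_j}\sum_{i:\Delta_i>\Delta_j}\frac1{k_i}\min\Big\{\frac{\ell\Delta_j}{\Delta_i},1\Big\}.$$
Fix $j$ and group the arms $i$ by the integer $p\ge0$ with $\Delta_i/\Delta_j\in(2^p,2^{p+1}]$. In a group of $q$ arms each has $k_i\ge q/2$. The inner sum is therefore at most $2\sum_{p\ge0}\min\{\ell2^{-p},1\}\le C\log\ell$. Jensen's inequality with weights $1/(W\Delta_i)$ completes the proof. $\square$

## F Table of Notation

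| Symbol | Meaning |
|---|---|
| $K$, $m$ | number of arms and of optimal arms |
| $W$ | sum of the inverse positive gaps |
| $k_i(g)$, $k_i$ | $\sum_j\min\{g,\Delta_i/\Delta_j\}$ and its value at $g=1$ |
| $a$, $\bar t$ | $1/2$ and $t$ (anytime), or $-1/2$ and $n$ (fixed horizon) |
| $f(t)$, $\psi(g)$ | $40\log\log(t+15)$ and $e^g/(g^a\log^2g)$ |
| $L_i$, $G_i$ | see Theorem 2 |
| $\Gamma_t$ | largest index in round $t$ |
| $A$, $N$, $\ell$ | slack, the horizon at which (1) holds, and $\log N$ |
| $\mathcal N$, $h$ | horizons in the lower bound and their number |
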